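# Regret Minimization with a Continuum of Prices: A Gap Theorem for Comparison Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Lugosi, and Stoltz proved that in a finite game with partial monitoring, the per-round regret either cannot be driven to zero or can be driven to zero at rate $n^{-1/3}$. We prove a counterpart for *comparison games*. In these games the player posts $d$ real prices and the opponent picks $k$ real valuations. The comparisons "price $\le$ valuation" determine the feedback, which may disclose some valuations, and the loss is smooth once the comparisons are fixed. Such a game has a Hannan-consistent player if and only if its Bayes envelope is continuous and is affine between indistinguishable distributions. In that case the rate $n^{-1/(m+3)}$ is attainable against adaptive opponents, up to logarithmic factors, where the integer $m\le\min\{d,k\}$ does not depend on the loss. If the feedback identifies the joint law of the valuations, then $m\le1$, whatever the dimension. For every $m$, some game requires this rate. No such theorem holds if valuations may also be compared with shifted prices.

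*Key words:* repeated games; Hannan consistency; imperfect monitoring; posted prices

## 1. A motivating example

On each of $n$ days, a firm offers a shared facility to a new group of $k$ users. It quotes a price $p_r\in[0,1]$ to user $r$, whose private valuation is $v_r\in[0,1)$. The facility is built only if everybody accepts, and the firm learns only whether it was built. Suppose that the firm cares about both its revenue and the value created, so that its loss is

$$\ell(p,v)=1-\frac1{2k}\sum_{r=1}^k(p_r+v_r)\;\mathbb 1\{p_1\le v_1,\dots,p_k\le v_k\}.$$

The firm does not observe this loss. Can it do almost as well as the best fixed price vector, whatever the sequence of valuations?

One approach is to put the prices on a grid and use the theory of finite games. For a related problem with one buyer, Cesa-Bianchi et al. [6] obtained an average regret of order $n^{-1/5}$ in this way. With $k$ buyers the grid is exponentially large in $k$, and the exponent deteriorates accordingly. We shall see that the rate $n^{-1/4}$ is attainable for every $k$, up to logarithmic factors.

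Small changes in the rules can make learning impossible, as happens when a broker tries to maximize the gains from trade between a seller and a buyer [3]. One might therefore expect some pricing games to be learnable, but only arbitrarily slowly. We show that this cannot happen in games built from comparisons of prices with valuations and from smooth losses. We determine which of these games are learnable, and how slow the slowest learnable ones are.

## 2. Main definitions

Fix integers $d,k\ge0$. An *action* $a=(i,p)$ consists of a *mode* $i\in\{1,\dots,N\}$ and prices $p\in P_i\subseteq[0,1]^d$. An *outcome* $y=(j,v)$ consists of a *type* $j\in\{1,\dots,M\}$ and valuations $v\in Q_j\subseteq[0,1)^k$. Each $P_i$ is defined by a possibly empty list of constraints $p_s\le p_{s'}$, and each $Q_j$ by constraints $v_r\le v_{r'}$. These constraints are preserved when one nondecreasing map is applied to all coordinates.

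The *pattern* of an action and an outcome is

$$\omega(a,y)=\big(i,\ j,\ (\mathbb 1\{p_s\le v_r\})_{s\le d,\,r\le k}\big).$$

A *comparison game* has losses and feedback of the following form.

* The loss is $\ell(a,y)=f_{\omega(a,y)}(p,v)\in[0,1]$, where each $f_\omega$ is of class $C^{k+1}$ on $[0,1]^{d+k}$.
* The feedback $h(a,y)$ consists of a symbol $\sigma$, which is an arbitrary function of the pattern, and of the valuations $(v_r)_{r\in\mathcal R(\sigma)}$. The set $\mathcal R(\sigma)$ may be empty.

We write $\Lambda$ for a common Lipschitz constant of the $f_\omega$ in the supremum norm. The letters $C$ and $c_0$ denote positive constants that depend only on the game and may change from line to line.

> **Prediction in a comparison game.** The forecaster knows $\ell$ and $h$. In round $t=1,2,\dots$:
>
> 1. the opponent, who knows the past play, secretly picks an outcome $y_t$;
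> 2. the forecaster draws an action $A_t$;
> 3. the forecaster is charged $\ell(A_t,y_t)$ and is shown only $h(A_t,y_t)$.

The regret is

$$R_n=\sum_{t=1}^n\ell(A_t,y_t)-\inf_a\sum_{t=1}^n\ell(a,y_t).$$

A forecaster is *Hannan consistent* if $\limsup R_n/n\le0$ almost surely against every opponent.

For a finitely supported distribution $x$ of outcomes, let $\ell(a,x)$ be the expected loss. The *Bayes envelope* is the concave function $V(x)=\inf_a\ell(a,x)$. Two such distributions are *indistinguishable* if, for every action, they give the feedback the same law.

Let $u_1<\dots<u_L$ be the numbers that occur as valuations in the support of $x$. For $0\le z_1\le\dots\le z_L<1$, let $x[z]$ be the distribution obtained by replacing each $u_l$ with $z_l$. We consider two conditions.

**(C) Continuity.** For every $x$, the function $z\mapsto V(x[z])$ is continuous.

**(A) Affinity.** If $x$ and $x'$ are indistinguishable, then $V\big(\frac{x+x'}2\big)=\frac{V(x)+V(x')}2$.

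A set $G\subseteq\{1,\dots,k\}$ is *identified* if indistinguishable distributions always give $(v_r)_{r\in G}$ the same joint law. Consider the partitions of $\{1,\dots,k\}$ in which every block is a singleton or is identified. The *index* $m$ of the game is the smaller of $d$ and the least number of blocks in such a partition. It does not depend on the loss, and $m\le\min\{d,k\}$. If all the valuations are jointly identified, then $m\le1$.

Finite games are well understood. The gap theorem of [6], which builds on Piccolboni and Schindelhauer [16], was refined into a full classification by Bartók et al. [1]. Kirschner et al. [9] treat stochastic linear games of finite dimension. For general infinite games there is no gap: Lattimore [11] showed that every regret exponent in $[1/2,1]$ occurs. Foster et al. [8] and Chen and Rakhlin [7] bound the regret by general complexity measures, which must then be evaluated for the game at hand.

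Pricing games have mostly been studied one at a time. Kleinberg and Leighton [10] found the rate $n^{-1/3}$ for revenue, and Cesa-Bianchi et al. [5] found it for an unobserved welfare objective. Bilateral trade is not learnable [3], but has rate $n^{-1/4}$ against smoothed opponents when two prices may be posted [4]. Distribution functions have been estimated from comparisons by Okoroafor et al. [15], for adversarial data in one dimension, and by Castiglioni et al. [2], for i.i.d. data in several dimensions. In the latter work the dimension already affects only logarithmic factors. To our knowledge, no gap theorem was known for a general class of such games.

**Example 2.1 (Finite games).** The case $d=k=0$ is the model of [6], and $m=0$.

**Example 2.2 (Auctions and sequential offers).** Take one type for each ranking of the bids, and let $Q_j$ impose that ranking. Second-price auctions with individual reserves are then comparison games, whether the forecaster sees all the bids or only the identity of the winner. So are mechanisms that make a bounded number of offers, with later prices depending on earlier answers.

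**Example 2.3 (Monotone games).** Suppose that changing a comparison from $0$ to $1$ never increases $f_\omega$. If $\|z-z'\|_\infty\le\eta$, every price $p$ accepted under $z$ gives a price $(p-\eta)_+$ accepted under $z'$. Hence $V(x[z'])\le V(x[z])+\Lambda\eta$, and (C) holds. The game of §1 is monotone.

**Example 2.4 (Bilateral trade).** Let $\ell=\frac12-\frac12(v_2-v_1)\mathbb 1\{v_1<p\le v_2\}$. Put equal mass on the valuations $(0,\beta)$ and $(\alpha,3/4)$, with $\alpha$ and $\beta$ near $1/2$. If $\alpha<\beta$, one price produces both trades. If $\alpha=\beta$, no price does. Thus (C) fails.

## 3. A general upper bound on the regret

Conditions (C) and (A) are purely qualitative. The main result is that they force a polynomial rate.

**Theorem 3.1.** *Consider a comparison game of index $m$ that satisfies (C) and (A). There is a forecaster such that, for every opponent, every $n\ge1$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

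$$R_n\le C\,n^{\frac{m+2}{m+3}}\,(\ln 2n)^{d+2k+1}\,\ln\frac{2n}\delta .$$

The proof discretizes the game. Condition (C) controls the rounding error, and (A) makes the relevant loss differences linear combinations of the signals. The main difficulty is that the coefficients could grow very fast as the grid is refined. We show that they grow only polylogarithmically, and then that few actions need to be explored.

A *grid* is a finite set $T\subset[0,1)$ containing $0$. Let $\rho_T$ round valuations down to $T$, and let $\lceil\cdot\rceil_T$ round up to $T\cup\{1\}$. Let $\mathcal Y_T$ be the set of outcomes with valuations in $T$, and $\mathcal A_T$ the set of actions with prices in $T\cup\{1\}$. Then

$$\omega(a,y)=\omega(\lceil a\rceil_T,y)\quad\text{for }y\in\mathcal Y_T,\qquad \omega(a,y)=\omega(a,\rho_Ty)\quad\text{for }a\in\mathcal A_T. \tag{1}$$

In particular, for $a\in\mathcal A_T$ the signal $h(a,\rho_Ty)$ can be computed from $h(a,y)$. We write $T_K=\{0,1/K,\dots,(K-1)/K\}$.

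A function $f$ of the outcome is a *$T$-step function* if $f=f\circ\rho_T$. We identify it with a vector in $\mathbb R^{\mathcal Y_T}$ and write $f(x)$ for its integral against $x$. Such functions are spanned by the *orthants*

$$\chi_{j,q}(y)=\mathbb 1\{y\text{ has type }j,\ q\le v\},\qquad q\in T^k.$$

Let $\operatorname{var}_T(f)$ be the least sum of absolute coefficients in an expansion of $f$ into orthants. For a finite set $E$ of actions, let

$$\|f\|_E=\inf\Big\{\sum_{e\in E}\sup|\kappa_e|\ :\ f(y)=\sum_{e\in E}\kappa_e(h(e,y))\text{ for all }y\Big\}.$$

This quantity plays the role of the constant $k^*$ in [6]. Let $\mathrm{TV}_e(x,x')$ be the total variation distance between the laws of the feedback of $e$ under $x$ and $x'$. Then

$$|f(x)-f(x')|\le2\|f\|_E\max_{e\in E}\mathrm{TV}_e(x,x'). \tag{2}$$

Let $\mathcal O_T$ be the space of $T$-step functions with $\|f\|_{\mathcal A_T}<\infty$. By (1), it is enough to check a representation of such a function on $\mathcal Y_T$. So $\mathcal O_T$ is the subspace of $\mathbb R^{\mathcal Y_T}$ spanned by the indicators of the signals of grid actions, and it contains the constants. Using (1) once more, we get

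$$w\perp\mathcal O_T\ \text{ and }\ x\pm w\text{ are distributions on }\mathcal Y_T\quad\Longrightarrow\quad x+w\text{ and }x-w\text{ are indistinguishable.} \tag{3}$$

**Lemma 3.1.** *Suppose that $z'_l<z'_{l+1}$ whenever $z_l<z_{l+1}$. Then $V(x[z'])\le V(x[z])+\Lambda\|z-z'\|_\infty$. Under (C), it follows that $V(\rho_{T_K}x)\le V(x)+\Lambda/K$ for every $x$.*

*Proof.* The points $z_l$ cut the price range into the intervals $[0,z_1],(z_1,z_2],\dots,(z_L,1]$. On the first, put $\phi(p)=\min\{p,z'_1\}$. Let $\phi$ map each other nonempty interval affinely onto the corresponding interval for $z'$, which is also nonempty. Then $\phi$ is nondecreasing, preserves all comparisons, and moves no price by more than $\|z-z'\|_\infty$. Applying it to the prices of an arbitrary action proves the first claim.

For the second, take $z=u$ and $z'=(1-\eta)\rho_{T_K}u+\eta u$, which is strictly increasing. Let $\eta\downarrow0$ and use (C). □

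**Lemma 3.2.** *Assume (A), and let $T=T_K$. There are a set $B\subseteq\mathcal A_T$ and $T$-step functions $g_b$, $b\in B$, such that*

1. *$|g_b-\ell(b,\cdot)|\le\Lambda/K$ on $\mathcal Y_T$;*
2. *$\min_{b\in B}\ell(b,x)\le V(x)+\Lambda/K$ for every distribution $x$ on $\mathcal Y_T$;*
3. *$g_b-g_{b'}\in\mathcal O_T$ for all $b,b'\in B$;*
4. *$\operatorname{var}_T(g_b)\le C$.*

*Proof.* Let $\mathcal L\subset\mathbb R^{\mathcal Y_T}$ be the closure of the set of loss vectors of all actions, on or off the grid. Then $V(x)=\min_{g\in\mathcal L}g(x)$ for distributions on $\mathcal Y_T$. Call $g\in\mathcal L$ *admissible* if it attains this minimum for some $x$ of full support.

By (1), every $g\in\mathcal L$ is within $\Lambda/K$ of $\ell(b,\cdot)$ for some $b\in\mathcal A_T$. Let $B$ consist of the grid actions that are within $\Lambda/K$ of an admissible vector, and let $g_b$ be such a vector. This gives the first claim. The second follows for $x$ of full support, and then for all $x$ by continuity on the simplex.

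For the third claim, let $g^0,g^1\in\mathcal L$ be optimal at distributions $x_0,x_1$ of full support, and let $w\perp\mathcal O_T$. We must show that $g^0(w)=g^1(w)$. Put $x_\theta=(1-\theta)x_0+\theta x_1$. After scaling $w$, all the vectors $x_\theta\pm w$ are distributions. By (3), (A), and concavity, $V$ is affine between them:

$$V(x_\theta+tw)=\alpha(\theta)+t\beta(\theta),\qquad |t|\le1.$$

Since $V\le g^0$ with equality at $x_0$, we have $g^0(w)=\beta(0)$. Likewise $g^1(w)=\beta(1)$.

The point $x_\theta$ is the midpoint of $x_{\theta+\eta}\pm w$ and $x_{\theta-\eta}\mp w$. Concavity therefore gives

$$|\beta(\theta+\eta)-\beta(\theta-\eta)|\le2\alpha(\theta)-\alpha(\theta+\eta)-\alpha(\theta-\eta).$$

Let $1/\eta$ be an even integer, and sum over the odd multiples $\theta$ of $\eta$ in $(0,1)$. On the right we may add the nonnegative terms for the even multiples, after which the sum telescopes. Hence

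$$|\beta(1)-\beta(0)|\le\alpha(\eta)-\alpha(0)+\alpha(1-\eta)-\alpha(1).$$

The right-hand side tends to $0$ with $\eta$, which proves the third claim.

For the fourth, fix an action and a type. The prices cut $[0,1)^k$ into at most $(d+1)^k$ boxes on which the pattern is constant. The indicator of each box is a signed sum of at most $2^k$ functions $\mathbb 1\{q\le v\}$. Each smooth piece $F=f_\omega(p,\cdot)$ satisfies

$$F(v)=\sum_{G\subseteq\{1,\dots,k\}}\int_{[0,1]^G}\partial_GF(q_G,0)\,\mathbb 1\{q_G\le v_G\}\,dq_G ,$$

where $\partial_G$ differentiates once in each coordinate of $G$. Products of functions $\mathbb 1\{q\le v\}$ have the same form, and composition with $\rho_T$ replaces $q$ by $\lceil q\rceil_T$. Thus $\operatorname{var}_T(\ell(a,\rho_T\,\cdot))\le C$, uniformly in $a$ and $T$. This bound passes to the closure $\mathcal L$. □

The next step is a multiscale decomposition, related to the sparse grids of Smolyak [18]. A price may be compared with several valuations, so rounding the coordinates separately need not preserve observability. We therefore round all coordinates with the same map, and invert over a lattice of grids.

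Let $T$ be a grid with at most $2^J$ points, $J\ge1$. Arrange its nonzero points in a binary search tree whose paths from the root have at most $J$ nodes. A set $S$ of nodes, possibly empty, is *initial* if it contains the ancestors of all its members. Its set of *leaves* $\partial S$ consists of the members with no child in $S$. We also write $S$ for the grid $S\cup\{0\}$. Define

$$D_Sf=\sum_{U\subseteq\partial S}(-1)^{|U|}\,f\circ\rho_{S\setminus U}.$$

**Lemma 3.3.** *Let $f$ be a $T$-step function. With sums running over initial sets,*

1. *$f=\sum_SD_Sf$;*
2. *if $f\in\mathcal O_T$, then $D_Sf\in\mathcal O_S$;*
3. *$D_Sf=0$ unless $|\partial S|\le k$, and $\sum_S\operatorname{var}_S(D_Sf)\le(2J+2)^k\operatorname{var}_T(f)$.*

*Proof.* Fix an initial set $S'$. Its *frontier* is the set of nodes outside $S'$ whose proper ancestors all lie in $S'$. The pairs $(S,U)$ with $U\subseteq\partial S$ and $S\setminus U=S'$ correspond exactly to the subsets $U$ of the frontier. Their signs cancel unless the frontier is empty, that is, unless $S'$ is the whole tree. This proves the first claim.

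Suppose that $f=\sum_e\kappa_e(h(e,\cdot))$. By (1),

$$f(\rho_{S'}y)=\sum_e\kappa_e\big(h(\lceil e\rceil_{S'},\rho_{S'}y)\big),$$

and each term is a function of $h(\lceil e\rceil_{S'},y)$. So $f\circ\rho_{S'}\in\mathcal O_{S'}\subseteq\mathcal O_S$ for $S'\subseteq S$. This proves the second claim.

By linearity, it suffices to prove the third for an orthant $\chi=\chi_{j,q}$, with $(2J+2)^k$ on the right. Note that $\chi\circ\rho_{S'}=\chi_{j,\lceil q\rceil_{S'}}$, which is zero if a rounded coordinate equals $1$.

Suppose that a leaf $t$ of $S$ has no coordinate of $q$ among its descendants, itself included. We claim that $\lceil q_r\rceil_{S\setminus U}\ne t$ for all $r$ and all $U\subseteq\partial S$. This is clear if $q_r=0$ or $q_r>t$. Otherwise, the lowest common ancestor of $q_r$ and $t$ lies in $[q_r,t)$, and it belongs to $S\setminus U$ because it is a proper ancestor of $t$. The claim follows. Hence the terms $U$ and $U\cup\{t\}$ cancel in pairs, and $D_S\chi=0$.

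So if $D_S\chi\ne0$, every leaf of $S$ lies on the path from the root to some $q_r$. Each such path contains at most one leaf. There are thus at most $(J+1)^k$ such sets $S$. Each has at most $k$ leaves, so $\operatorname{var}_S(D_S\chi)\le2^k$. □

**Lemma 3.4.** *Let $\Gamma(K)$ be the supremum of $\|f\|_{\mathcal A_T}$ over grids $T$ with at most $K$ points and $f\in\mathcal O_T$ with $\operatorname{var}_T(f)\le1$. Then $\Gamma(K)\le C(\ln2K)^{k+1}$.*

*Proof.* The increasing bijection between two grids of equal size preserves patterns and orthants, and merely relabels disclosed valuations. So the supremum for a given grid depends only on its size, and $\Gamma(K)$ is finite.

Let $K\ge2$ and $J=\lceil\log_2K\rceil$. An initial set with at most $k$ leaves gives a grid with at most $kJ+1$ points. Lemma 3.3 and the triangle inequality yield

$$\Gamma(K)\le(2J+2)^k\,\Gamma(kJ+1).$$

For all $K$ above some $K_0$, we have $kJ+1<K$ and $(2J+2)^k(\ln(2kJ+2))^{k+1}\le(\ln2K)^{k+1}$. Choose $C$ to cover $K\le K_0$, and conclude by induction. □

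**Lemma 3.5.** *Let $K=2^J$ with $J\ge1$, and let $T=T_K$. For every distribution $\bar x$ on $\mathcal Y_T$ there is a nonempty set $E\subseteq\mathcal A_T$, with $|E|\le CK^mJ^{d+k}$, such that*

$$|f(x)-f(\bar x)|\le CJ^{k+1}\operatorname{var}_T(f)\Big(\frac1K+\max_{e\in E}\mathrm{TV}_e(x,\bar x)\Big)$$

*for all $f\in\mathcal O_T$ and all distributions $x$ on $\mathcal Y_T$.*

*Proof.* If $m=d$, take $E=\mathcal A_T$ and use (2) and Lemma 3.4. Otherwise, fix a partition into $m$ blocks as in the definition of the index.

For a block $G$, a *$G$-box* is an event $\{v_r\in I_r\text{ for all }r\in G\}$, where the $I_r\subseteq[0,1)$ are half-open dyadic intervals of length at least $1/K$. Call it *light* if $|G|\ge2$ and its $\bar x$-probability is below $1/K$. Call it *heavy* otherwise. Each outcome lies in $(J+1)^{|G|}$ of the $G$-boxes, and there are fewer than $2K$ dyadic intervals. So at most $2K(J+1)^{|G|}$ of the $G$-boxes are heavy.

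Let $\mathcal Q$ be the family of light boxes obtained by halving one side of a heavy box. It has at most $CKJ^k$ members, and it is empty if $m=0$. The whole space is heavy, so every light box is contained in a member of $\mathcal Q$.

For $Q\in\mathcal Q$, let $S_Q$ be the grid formed by $0$ and the endpoints of the sides of $Q$ other than $1$. It has at most $2k+1$ points. The block of $Q$ is identified, so (3) shows that $\mathbb 1_Q$ annihilates every $w\perp\mathcal O_{S_Q}$. Thus $\mathbb 1_Q\in\mathcal O_{S_Q}$, and

$$\|\mathbb 1_Q\|_{\mathcal A_{S_Q}}\le M2^k\,\Gamma(2k+1). \tag{4}$$

Now use the dyadic search tree on $T$, in which each node $t$ is the midpoint of a dyadic interval $I_t$. Let $S$ be initial. If $y$ has no valuation in $I_t$ for some $t\in\partial S$, then removing $t$ from $S\setminus U$ does not change the rounding of $y$, so $D_Sf(y)=0$. The intervals of distinct leaves are disjoint. Therefore $D_Sf$ is supported on the union of at most $k!$ events

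$$\{v_{\iota(t)}\in I_t\text{ for all }t\in\partial S\},\qquad \iota:\partial S\to\{1,\dots,k\}\text{ injective}.$$

Each of these events is an intersection of $m$ boxes, one for each block. Call $S$ *heavy* if all $m$ boxes are heavy for some $\iota$. The sides of these boxes and the range of $\iota$ determine $S$, so at most $CK^mJ^k$ initial sets are heavy. The empty set is one of them.

Let $E$ be the union of the sets $\mathcal A_S$ for heavy $S$ and $\mathcal A_{S_Q}$ for $Q\in\mathcal Q$. A heavy $S$ has $|\mathcal A_S|\le N(kJ+2)^d$, so $E$ has the stated size. Write $\tau=\max_{e\in E}\mathrm{TV}_e(x,\bar x)$.

If $S$ is heavy, then (2) and Lemmas 3.3 and 3.4 give

$$|D_Sf(x)-D_Sf(\bar x)|\le2\Gamma(kJ+1)\operatorname{var}_S(D_Sf)\,\tau\le CJ\operatorname{var}_S(D_Sf)\,\tau .$$

If $S$ is not heavy, the support of $D_Sf$ is covered by at most $k!$ members of $\mathcal Q$. By (2) and (4), each of them has probability at most $1/K+C\tau$ under both $x$ and $\bar x$. Since $\sup|D_Sf|\le\operatorname{var}_S(D_Sf)$,

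$$|D_Sf(x)-D_Sf(\bar x)|\le C\operatorname{var}_S(D_Sf)\,(1/K+\tau).$$

Sum over $S$ and apply Lemma 3.3. □

*Proof of Theorem 3.1.* First fix a horizon $n$. Let $K=2^J$ be the smallest power of two that is at least $\max\{2,n^{1/(m+3)}\}$, and let $T=T_K$. Take $B$ and the $g_b$ from Lemma 3.2.

The forecaster plays in $\mathcal A_T$ and rounds disclosed valuations down to $T$. By (1), it then faces the finite game $(\mathcal A_T,\mathcal Y_T)$ with outcomes $\rho_Ty_t$. Apply Lemmas 3.1 and 3.2 to the empirical distribution of the outcomes. They show that the true regret after $t$ rounds exceeds the regret against $B$ in the finite game by at most $3\Lambda t/K$.

We run the forecaster of Appendix A in the finite game, and so must check condition (6). By Lemmas 3.2 and 3.5, there are numbers $W=CJ^{k+1}$ and $D=CK^mJ^{d+k}$ such that every $\bar x$ has a set $E$, with $|E|\le D$, satisfying

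$$|(g_b-g_{b'})(x-\bar x)|\le W(1/K+\tau)\quad\text{for all }b,b',x,\qquad\text{where }\tau=\max_{e\in E}\mathrm{TV}_e(x,\bar x).$$

Let $\bar b$ minimize $g_b(\bar x)$. Let $\pi$ play $\bar b$ with probability $1-1/K$, and a uniform element of $E$ otherwise. Put $\lambda=WDK^2$. The squared Hellinger distance $\Delta_a$ of Appendix A is at least $\mathrm{TV}_a^2/2$. Hence, for every $b\in B$ and every $x$,

$$\sum_a\pi(a)\big[\ell(a,x)-\ell(b,x)-\lambda\Delta_a(x,\bar x)\big]\le\frac{1+2\Lambda}K+W\Big(\frac1K+\tau\Big)-\frac{WK\tau^2}2\le\frac{1+2\Lambda+2W}K .$$

By Lemma A.1, for each $t\le n$, with probability at least $1-\delta$,

$$R_t\le C\,\frac{J^{k+1}n}K+CK^{m+2}J^{d+2k+1}\ln\frac{2|B|}\delta+\sqrt{\frac n2\ln\frac2\delta}\,.$$

Since $|B|\le N(K+1)^d$, this is of the required order.

To remove the dependence on the horizon, restart on periods of lengths $1,2,4,\dots$. The total regret is at most the sum of the regrets of the periods. The tuning does not involve $\delta$, so we may use the bound with $\delta/n$ in each period and sum the resulting geometric series. □

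**Example 3.1 (The shared facility).** In §1, the law of the feedback of $p$ gives the probability of $\{v\ge p\}$. Indistinguishable distributions are therefore equal, so (A) holds and $m=1$. Condition (C) holds by Example 2.3. The average regret is of order $n^{-1/4}$, up to logarithmic factors, for every $k$. The same is true of every monotone comparison game whose feedback determines the distribution of the outcomes.

## 4. Necessary conditions and the gap theorem

Call a game *hopeless* if there is a random sequence of outcomes, independent of the forecaster, against which every forecaster has $\mathbb ER_n\ge c_0n$ for all $n$. Since $R_n/n\le1$, Fubini's theorem and Fatou's lemma show that such a game has no Hannan-consistent forecaster.

**Theorem 4.1.** *A comparison game that violates (C) or (A) is hopeless.*

The argument for (C) uses nested intervals, as do the lower bounds for thresholds [14] and for bilateral trade [3].

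*Proof.* Suppose that (A) fails for $x$ and $x'$. Choose one of them by a fair coin and draw the outcomes i.i.d. from it. The action $A_t$ is independent of the coin and of $y_t$, so its expected loss is at least $V((x+x')/2)$. The expected average loss of the best action is at most $(V(x)+V(x'))/2$, which is strictly smaller.

We turn to (C). Let $x'$ be finitely supported, and let $\alpha<\beta$ be consecutive among its valuations. Let $x$ be obtained by replacing $\beta$ with $\alpha$. We claim that, unless the game is hopeless,

$$V(x)\le V(x')+3\Lambda(\beta-\alpha). \tag{5}$$

Fix a large integer $Z$ and put $(\alpha_0,\beta_0]=(\alpha,\beta]$. In round $t$, cut $(\alpha_{t-1},\beta_{t-1}]$ into $Z$ equal parts, and let $(\alpha_t,\beta_t]$ be a uniformly chosen part. Independently, draw $Y_t$ from $x'$. The outcome $y_t$ is $Y_t$ with $\alpha$ replaced by $\alpha_t$ and $\beta$ by $\beta_t$.

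With probability at least $1-d/Z$, no price of $A_t$ lies in $(\alpha_t,\beta_t]$. This event is independent of $Y_t$. When it occurs, the pattern is the same as if both $\alpha$ and $\beta$ had been replaced by $\alpha_t$. The Lipschitz property and the first part of Lemma 3.1 give

$$\mathbb E\,\ell(A_t,y_t)\ge V(x)-2\Lambda(\beta-\alpha)-d/Z .$$

On the other hand, take any action $a$, and let $a'$ be obtained by moving its prices in $(\alpha,\beta]$ to $\beta_n$. Since $\alpha_t<\beta_n\le\beta_t$, we have $\omega(a',y_t)=\omega(a,Y_t)$ for all $t\le n$. The expected average loss of the best action is therefore at most $V(x')+\Lambda(\beta-\alpha)$. If (5) fails, a large enough $Z$ shows that the game is hopeless.

It remains to deduce (C) from (5). Fix any $x$ and $z$, and let $\eta=\|z'-z\|_\infty$ be small. Distinct coordinates of $z$ remain distinct in $z'$, so $V(x[z'])\le V(x[z])+\Lambda\eta$ by Lemma 3.1.

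For the reverse inequality, consider each group of equal coordinates of $z$, and merge the corresponding values of $z'$ one at a time, from the top down. This takes at most $L$ merges, each across a distance of at most $2\eta$. The result $z''$ has the same ties as $z$, and $\|z''-z\|_\infty\le\eta$. By Lemma 3.1 and (5),

$$V(x[z])\le V(x[z''])+\Lambda\eta\le V(x[z'])+(6L+1)\Lambda\eta .\qquad\square$$

Theorem 3.1 with $\delta=1/(2n^2)$ and the Borel–Cantelli lemma now give the announced dichotomy.

**Corollary 4.1 (Gap theorem).** *For a comparison game of index $m$, the following are equivalent.*

1. *A Hannan-consistent forecaster exists.*
2. *Conditions (C) and (A) hold.*
3. *Some forecaster has, against every opponent, almost surely for all large $n$,*
$$R_n/n\le Cn^{-1/(m+3)}(\ln n)^{d+2k+2}.$$

*If these statements fail, the game is hopeless.*

For $m=0$ we recover the exponent $1/3$ of [6]. Every learnable comparison game with one price, with one valuation, or with jointly identified valuations is learnable at rate $n^{-1/4}$, up to logarithmic factors.

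## 5. A lower bound on the regret

The exponent in Corollary 4.1 cannot be improved for any index. For $m=0$ this is Theorem 5.1 of [6], which gives a finite Hannan-consistent game with expected regret at least $n^{2/3}/7$ for $n\ge64$. For $m=1$, the construction below is in the spirit of the one in [4].

**Theorem 5.1.** *For every $m\ge1$ there is a comparison game of index $m$, with $d=k=m$ and binary feedback, that satisfies (C) and (A) and has the following property. For every $n$ and every forecaster, some i.i.d. opponent forces $\mathbb ER_n\ge c_0n^{(m+2)/(m+3)}$.*

*Proof.* There are two types, $s=\pm1$, and no order constraints. Put

$$c_r=\mathbb 1\{p_r\le v_r\},\qquad \xi=s\prod_{r=1}^m(2c_r-1).$$

A *trading* mode gives constant feedback and has loss

$$\frac12-\frac1{4m+2}\Big(\sum_{r=1}^m(c_r+p_r)+\frac{1+\xi}2\Big).$$

There are also $m+1$ *query* modes with loss $1$. They reveal $c_1,\dots,c_m$ and $\xi$, respectively. The game is monotone, so (C) holds. Indistinguishable distributions give each action the same expected loss, so (A) holds.

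Under the reference law $\mathbb P_0$, the vector $v$ is uniform and $s$ is an independent fair sign. Every trade then has expected loss $1/4$.

Let $K=2\lceil n^{1/(m+3)}\rceil$, and cut $[0,1)^m$ into $K^m$ equal cubes. For a cube $Q$ with center $z$, define $\mathbb P_Q$ as follows.

* With probability $1/K$, the vector $v$ is uniform on $Q$ and $s=\prod_r\operatorname{sign}(v_r-z_r)$.
* Otherwise, the $v_r$ are independent, each uniform outside the $r$th side of $Q$, and $s$ is an independent fair sign.

Each $v_r$ is still uniform, and

$$\mathbb E_Q\,\xi=\frac1K\prod_{r=1}^m\big(1-2K|p_r-z_r|\big)_+ .$$

Under $\mathbb P_Q$, every action other than a trade with $p\in Q$ is thus worse than the trade at $z$ by at least $1/((8m+4)K)$. The feedback has the same law as under $\mathbb P_0$, except when $\xi$ is queried at some $p\in Q$. Such a query contributes at most $-\frac12\ln(1-K^{-2})\le K^{-2}$ to the relative entropy.

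Let $q$ be the expected number of queries under $\mathbb P_0$. If $q\ge K^{m+2}/8$, the expected regret under $\mathbb P_0$ is at least $3K^{m+2}/32$. Otherwise, let $N_Q$ be the number of trades with $p\in Q$. The chain rule, Pinsker's inequality, and Jensen's inequality give

$$\frac1{K^m}\sum_Q\mathbb E_QN_Q\le\frac n{K^m}+n\sqrt{\frac q{2K^{m+2}}}\le\frac{3n}4 .$$

Some $\mathbb P_Q$ then forces an expected regret of at least $n/(4(8m+4)K)$. Both bounds have the stated order. Finally, the index is at most $d=m$, and by Theorem 3.1 it cannot be smaller. □

**Remark 5.1.** Theorem 5.1 concerns the hardest learnable games of a given index. We do not determine the exact rate of every game, and we give no algorithm for deciding (C) and (A).

## 6. Dynamic pricing

The pricing problem of [6] has loss $(v-p)\mathbb 1\{p\le v\}+c\,\mathbb 1\{p>v\}$. It is easier than the worst game of index one, because each price reveals the comparison at which its own loss jumps. The rate below replaces the bound $n^{-1/5}$ of [6]. It agrees with the rates found for particular objectives in [5, 10], and the lower bound follows the method of [10].

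**Theorem 6.1.** *Let $p$ and $v$ range over $[0,1]$, with feedback $\mathbb 1\{p\le v\}$. Suppose that the loss lies in $[0,1]$ and equals $f_1(p,v)$ if $p\le v$ and $f_0(p,v)$ otherwise, where $f_0$ and $f_1$ are $\Lambda$-Lipschitz. Some forecaster has $R_n\le Cn^{2/3}\ln(2n/\delta)$ with probability at least $1-\delta$, for every opponent, $n$, and $\delta$. For the loss of [6] with $c\in(0,1]$, every forecaster has $\mathbb ER_n\ge c_0n^{2/3}$ against some i.i.d. opponent.*

*Proof.* Let $K=\lceil n^{1/3}\rceil+1$ and $B=\{0,1/K,\dots,1\}$. Round a price $p$ down to $B$ if $f_1(p,p)\le f_0(p,p)$, and up otherwise. Its loss rises by at most $2\Lambda/K$, for every $v$. So, at a cost of $Cn/K$, we may restrict the prices to $B$ and round the valuations down to $B$.

We check (6) with $\lambda=K^2$. Let $\nu$ be uniform on $B\setminus\{0\}$, and put $\tau_b(p)=\mathrm{TV}_p(x_b,\bar x)$. Summation by parts gives

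$$|\ell(p,x_b)-\ell(p,\bar x)|\le\tau_b(p)+\Lambda\sum_{p'}\nu(p')\tau_b(p').$$

Take $\pi=(1-1/K)\mu+\nu/K$, and define $X,Z\ge0$ by

$$X^2=\sum_{b,p}\mu(b)\mu(p)\tau_b(p)^2,\qquad Z^2=\sum_{b,p}\mu(b)\nu(p)\tau_b(p)^2.$$

As in Russo and Van Roy [17], the Cauchy–Schwarz inequality gives $\sum_b\mu(b)\tau_b(b)\le\sqrt{K+1}\,X$. Also $\sum_{b,p}\mu(b)\mu(p)[\ell(p,\bar x)-\ell(b,\bar x)]=0$. The left-hand side of (6) is therefore at most

$$\frac1K+(1+\sqrt{K+1})X+2\Lambda Z-\frac{K^2X^2}4-\frac{KZ^2}2\le\frac CK .$$

Lemma A.1 and restarts on doubling periods give the upper bound.

For the lower bound, write $F(p)=\mathbb P(v\ge p)$. The expected loss of $p$ is $\int_p^1F+c(1-F(p))$, which is constant when $F(p)=e^{-p/c}$ on $[0,1]$. Take this as the reference law, and let $K$ be even.

For $K/2\le l<K$, form an alternative by moving the mass of $[l/K,(l+1)/K)$ to $(l+1)/K$. The loss of the price $(l+1)/K$ falls by at least $e^{-1/c}/K$. Outside the cell $(l/K,(l+1)/K]$, no loss falls and the law of the feedback is unchanged. Each price posted in that cell contributes at most $C/K^2$ to the relative entropy.

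As in §5, the expected fraction of rounds spent in the good cell, averaged over $l$, is at most $2/K+\sqrt{Cn/K^3}$. This is at most $1/2$ when $K$ is about a large enough constant times $n^{1/3}$. □

## 7. Shifted prices

Lemma 3.4 relies on the invariance of comparisons under increasing changes of scale. Without this invariance there is no gap at all.

Fix an irrational $\alpha\in(0,1)$. An action is a sign $s=\pm1$ together with a price $p\in[0,1)$. The loss is $\frac12+sf(v)$, where $f(v)=v^2-v+\frac16$. The feedback is the bit

$$h(p,v)=\mathbb 1\{(v-p)\bmod1\in[0,\alpha)\},$$

which is determined by comparing $v$ with $p$, $p+\alpha$, and $p+\alpha-1$.

**Theorem 7.1.** *This game has a Hannan-consistent forecaster for every irrational $\alpha$. For every sequence $\varepsilon_n\to0$, there is an irrational $\alpha$ for which the minimax expected regret is at least $n\varepsilon_n$ for infinitely many $n$.*

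*Proof.* We have $f(v)=\sum_{l\ge1}\cos(2\pi lv)/(\pi l)^2$, with uniform convergence. For $l\ge1$,

$$\int_0^1e^{2\pi\mathrm ilp}\,h(p,v)\,dp=e^{2\pi\mathrm ilv}\int_0^\alpha e^{-2\pi\mathrm ilu}\,du,$$

and the last integral is nonzero. So when $p$ is drawn uniformly, each partial sum of the series has a bounded unbiased estimate.

In the period of length $2^r$, run exponential weights on the two signs using such estimates. Let the degree of the partial sum tend to infinity so slowly that the estimates are bounded by $r$. By the usual exponential weights bound and the Hoeffding–Azuma inequality, the regret throughout the period is at most $o(2^r)+O(r^{3/2}2^{r/2})$, except with probability $2^{-r}$. Consistency follows from the Borel–Cantelli lemma.

For the lower bound, let $\langle l\alpha\rangle$ be the distance from $l\alpha$ to the nearest integer. Under the two densities $1\pm\cos(2\pi lv)$, the best signs are opposite, and the wrong sign costs $(\pi l)^{-2}$. For every price, the two laws of the feedback differ by at most $2\langle l\alpha\rangle$ in total variation. If $\langle l\alpha\rangle\le1/(4n)$, the laws of the whole history differ by at most $1/2$. One of the densities then forces an expected regret of at least $n/(2\pi l)^2$.

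Choose $n_l\ge l$ with $\varepsilon_{n_l}\le(2\pi l)^{-2}$. The numbers $\alpha$ with $\langle l\alpha\rangle<1/(4n_l)$ for infinitely many $l$ form a dense $G_\delta$ set, which contains irrationals. □

## Appendix A. A forecaster for finite games

The forecaster of Figure 1 is a version of exploration by optimization, due to Lattimore and Szepesvári [13] and Lattimore and György [12]. The high-probability analysis through Hellinger distances is due to Foster et al. [8]. We include a proof of the form that we use.

Consider a finite game with losses in $[0,1]$, and a nonempty subset $B$ of its actions. Let $P_a(\cdot\mid x)$ be the law of the feedback of $a$ under $x$, and put

$$\Delta_a(x,x')=1-\sum_s\sqrt{P_a(s\mid x)P_a(s\mid x')}\ \ge\ \tfrac12\mathrm{TV}_a(x,x')^2.$$

> **Parameters:** $\lambda,\varepsilon>0$. **Initialization:** $q_1$ is uniform on $B$.
>
> In round $t=1,2,\dots$:
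>
> 1. find a positive distribution $\pi_t$ on the actions, and positive distributions $q'(\cdot\mid a,s)$ on $B$, such that for all $b\in B$ and all outcomes $y$,
> $$F_{b,y}:=\sum_a\pi_t(a)\bigg[\ell(a,y)-\ell(b,y)+\lambda\bigg(\sqrt{\frac{q_t(b)}{q'(b\mid a,h(a,y))}}-1\bigg)\bigg]\le2\varepsilon;$$
> 2. draw $A_t$ from $\pi_t$, and set $q_{t+1}=q'(\cdot\mid A_t,h(A_t,y_t))$.

*Figure 1. The forecaster used on each grid.*

**Lemma A.1.** *Suppose that for every distribution $\mu$ on $B$, and all distributions $\bar x$ and $(x_b)_{b\in B}$ of outcomes, there is a distribution $\pi$ of actions with*

$$\sum_{b,a}\mu(b)\pi(a)\big[\ell(a,x_b)-\ell(b,x_b)-\lambda\Delta_a(x_b,\bar x)\big]\le\varepsilon. \tag{6}$$

*Then step 1 is always feasible. For every opponent, $n$, and $\delta$, with probability at least $1-\delta$,*

$$\sum_{t=1}^n\ell(A_t,y_t)-\min_{b\in B}\sum_{t=1}^n\ell(b,y_t)\le2\varepsilon n+2\lambda\ln\frac{2|B|}\delta+\sqrt{\frac n2\ln\frac2\delta}\,.$$

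*Proof.* Use the variables $\pi(a)$ and $u(a,s,b)=\pi(a)q'(b\mid a,s)$. They range over a convex set, and each $F_{b,y}$ is convex in them because $\pi^{3/2}u^{-1/2}$ is convex. If step 1 were infeasible, the separating hyperplane theorem would give a distribution on the pairs $(b,y)$ under which the mean of $F_{b,y}$ is always at least $2\varepsilon$.

Write this distribution as $\mu(b)x_b(y)$, with $x_b$ arbitrary when $\mu(b)=0$. Put $\bar x=\sum_bq_t(b)x_b$ and, for $\eta>0$,

$$q'(b\mid a,s)=q_t(b)\,\frac{P_a(s\mid x_b)+\eta}{P_a(s\mid\bar x)+\eta}.$$

Let $\eta\downarrow0$, and let $\pi_t$ tend to the distribution $\pi$ given by (6). The mean of $F_{b,y}$ tends to the left-hand side of (6), a contradiction.

Now fix $b$, and put $r_t=\sum_a\pi_t(a)\ell(a,y_t)-\ell(b,y_t)$. Let $\mathbb E_t$ be the expectation given the past and $y_t$. By step 1,

$$\mathbb E_t\sqrt{q_t(b)/q_{t+1}(b)}\le1+\frac{2\varepsilon-r_t}\lambda\le e^{(2\varepsilon-r_t)/\lambda}.$$

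The ratios telescope, and $q_1(b)/q_{n+1}(b)\ge1/|B|$. Hence

$$\mathbb E\exp\Big(\frac1\lambda\sum_{t=1}^n(r_t-2\varepsilon)\Big)\le\sqrt{|B|}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\sum_tr_t\le2\varepsilon n+2\lambda\ln(2|B|/\delta)$ for all $b$. The Hoeffding–Azuma inequality replaces the expected losses by the realized ones and contributes the last term. □

## References

[1] Bartók, G., D. P. Foster, D. Pál, A. Rakhlin, Cs. Szepesvári. 2014. Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.* **39** 967–997.

[2] Castiglioni, M., A. Lunghi, A. Marchesi. 2026. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. Preprint.

[3] Cesa-Bianchi, N., T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. 2024. Bilateral trade: A regret minimization perspective. *Math. Oper. Res.* **49** 171–203.

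[4] Cesa-Bianchi, N., T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. 2024. Regret analysis of bilateral trade with a smoothed adversary. *J. Machine Learn. Res.* **25**.

[5] Cesa-Bianchi, N., R. Colomboni, M. Kasy. 2025. Adaptive maximization of social welfare. *Econometrica* **93**.

[6] Cesa-Bianchi, N., G. Lugosi, G. Stoltz. 2006. Regret minimization under partial monitoring. *Math. Oper. Res.* **31** 562–580.

[7] Chen, F., A. Rakhlin. 2025. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

[8] Foster, D. J., A. Rakhlin, A. Sekhari, K. Sridharan. 2022. On the complexity of adversarial decision making. *Adv. Neural Inform. Processing Systems* **35**. arXiv:2206.13063.

[9] Kirschner, J., T. Lattimore, A. Krause. 2020. Information directed sampling for linear partial monitoring. *Proc. 33rd Conf. Learn. Theory.*

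[10] Kleinberg, R., T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for on-line posted-price auctions. *Proc. 44th IEEE Sympos. Foundations Comput. Sci.* 594–605.

[11] Lattimore, T. 2022. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *Proc. 35th Conf. Learn. Theory.* arXiv:2202.10997.

[12] Lattimore, T., A. György. 2021. Mirror descent and the information ratio. *Proc. 34th Conf. Learn. Theory.*

[13] Lattimore, T., Cs. Szepesvári. 2020. Exploration by optimisation in partial monitoring. *Proc. 33rd Conf. Learn. Theory.*

[14] Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learn.* **2** 285–318.

[15] Okoroafor, P., V. Gupta, R. Kleinberg, E. Goh. 2023. Non-stochastic CDF estimation using threshold queries. *Proc. ACM-SIAM Sympos. Discrete Algorithms.*

[16] Piccolboni, A., C. Schindelhauer. 2001. Discrete prediction games with arbitrary feedback and loss. *Proc. 14th Conf. Comput. Learn. Theory* 208–223.

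[17] Russo, D., B. Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *J. Machine Learn. Res.* **17**.

[18] Smolyak, S. A. 1963. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4** 240–243.
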